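# Random Nash Selection in Adaptive GTGolog: How Often Must a Learner Revise Its Policy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning algorithm that Finzi and Lukasiewicz give for the agent programming language AGTGolog aims at one particular optimal policy, singled out by a fixed Nash selection function. We ask what this commitment costs. A learner samples independent outcomes of joint actions, announces error bars for its policy, and must converge to an exact equilibrium with probability 1. It makes a *revision* whenever it leaves its previous error bars. For $m\times n$ zero-sum games with $m,n\ge2$, every fixed selection function has a worst-case expected number of revisions of at least $mn-\min(m,n)$. We construct a random selection function, drawn once before learning starts, that needs only $O(n\ln m+m\ln n)$, even in general-sum games. This is optimal among all learners, including the leading constant: the minimax number is $(1+o(1))(n\ln m+m\ln n)$ as $\min(m,n)\to\infty$. For zero-sum finite-horizon programs, the upper bound adds up over the choice points, and some programs attain it. Running time is not restricted.

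## 1 Introduction

An agent that learns a game from experience never knows the payoffs exactly. For the value of a zero-sum game this is harmless, since the value depends continuously on the payoffs. Optimal strategies do not. Where several are optimal, an arbitrarily small change of the payoffs can rule out the one on which the agent had settled. Whoever relies on the agent's announced behavior must then be told that the announcement no longer holds.

Finzi and Lukasiewicz [7] meet this discontinuity in AGTGolog, which completes partially specified Golog programs for two competing agents by a variant of minimax Q-learning [11]. They want the learned policy to converge to the very policy that the GTGolog interpreter would compute from the true model. They therefore fix a lexicographic Nash selection function, *prefNash*, and apply it to the estimated payoffs after averaging those that lie within $\varepsilon$ of each other. The resulting map, $\varepsilon$-*prefNash*, guards against ties between payoffs. However, ties are not the only source of instability.

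**Example 1 (Collinear Actions)** Let the row player maximize in
$$A=\begin{pmatrix}3&-3\\2&-2\\-1&1\end{pmatrix}.$$
The value is $0$, and the optimal row strategies are those with $3x_1+2x_2=x_3$. Among them, *prefNash* takes $(\frac14,0,\frac34)$. Let $A_t$ arise by lowering the upper left entry by $1/t$, where $t\ge2$. The strategies $(0,\frac13,\frac23)$ and $(\frac12,\frac12)$ show that the value is still $0$. The first row now loses against $(\frac12,\frac12)$, so $(0,\frac13,\frac23)$ is the only optimal row strategy. For $\varepsilon<\frac14$, no entries are averaged. Thus $A_t\to A$, but $\varepsilon$-*prefNash*$(A_t)$ does not converge to *prefNash*$(A)$.

This refutes Proposition 20(b) of [7], on which the proof of the policy part of their Theorem 21 rests. A different learner restores convergence (Theorem 12(c) below). But the example raises a quantitative question. How many times can a learner be forced to withdraw what it has announced, and how much of this is due to fixing the selection function?

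The closest earlier work is in computable analysis. Pauly [12] classifies the degree of discontinuity of finding Nash equilibria in games of unrestricted size. Ziegler [14] counts the continuous pieces needed for tasks in linear algebra. Brattka, Gherardi, and Hölzl [3] show that Nash equilibria are Las Vegas computable, but not with any fixed positive success probability, so their algorithm gives no uniform bound on the number of restarts. For a choice among finitely many alternatives, it is classical that randomization gives logarithmically many changes [2, 8]. This covers games with a single column. We know of no earlier bounds on the expected number of revisions for $m\times n$ games.

We obtain the following results.

- The minimax expected number of revisions for learning a Nash pair is $\Theta(n\ln m+m\ln n)$ for $m,n\ge2$, with leading constant $1$ as $\min(m,n)\to\infty$. This holds for zero-sum and general-sum games alike. If only the strategy of the agent with $m$ actions in a zero-sum game is wanted, the number is $(1+o(1))\,n\ln m$ as $m\to\infty$.
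- The upper bounds are attained by drawing a selection function at random and then converging to its answer.
- Every fixed selection function costs at least $mn-\min(m,n)$ in the worst case. For square games, this is $n^2-n$ against about $2n\ln n$. Shuffling the action order in *prefNash* still costs $\Omega(mn)$ for $m\ge4$ and $n\ge2$.
- For zero-sum AGTGolog programs with a finite unfolding, the upper bound is a sum over the choice points, and this sum is tight for sequences of independent choices.

Sections 2 and 3 set up the model. Section 4 constructs the random selection functions, and Section 5 shows how to learn them. Section 6 describes how revisions are forced, Section 7 states the optimality results, and Section 8 lists open problems. All proofs are in Appendix A.

## 2 Preliminaries

This section fixes notation for games and isolates the features of AGTGolog that we use.

### 2.1 Matrix Games

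Agent $\boldsymbol a$ has the actions $a_1,\dots,a_m$, and its opponent $\boldsymbol o$ has the actions $o_1,\dots,o_n$. Let $Act$ be the set of all $m+n$ actions. The mixed strategies form the simplices $\Delta_m$ and $\Delta_n$. A *game* $G=(A,B)$ consists of the $m\times n$ reward matrices of $\boldsymbol a$ and $\boldsymbol o$. A pair $(x,y)\in\Delta_m\times\Delta_n$ is a *Nash pair* iff each strategy uses only best replies to the other. Every game has a Nash pair.

A *zero-sum* game has $B=-A$ and is denoted by $A$. Its value $\operatorname{val}(A)$ is continuous in $A$. Its Nash pairs form the set $X(A)\times Y(A)$, where
$$X(A)=\{x\in\Delta_m\mid x^\top A\ge \operatorname{val}(A)\},\qquad Y(A)=\{y\in\Delta_n\mid Ay\le \operatorname{val}(A)\},$$
and inequalities hold componentwise. We write $|x|$ for the sum of the entries of a nonnegative vector, and $H_k=1+\frac12+\dots+\frac1k$. We also put
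$$L(m,n)=n\ln m+m\ln n,\qquad c(k)=\ln k+\ln(1+2\ln k)+3\quad(k\ge2),\qquad c(1)=0.$$

A *Nash selection function* assigns a Nash pair to each game. On zero-sum games, *prefNash* takes the lexicographically greatest members of $X(A)$ and $Y(A)$.

### 2.2 AGTGolog Programs

An AGTGolog program with a finite horizon unfolds into *joint states*, each consisting of a state formula, a remaining program, and a remaining horizon [7]. We assume that this unfolding is finite and acyclic. As in the main algorithm of [7], rewards are zero-sum and there are no success flags.

A stochastic action, together with a cell of its probability partition, is an *experiment* with finitely many outcomes. The vector $\theta$ of all outcome probabilities is unknown and ranges over a product of simplices $\Theta$. The reward of each outcome is deterministic, and we treat it as known.

Utilities are computed backwards by adding rewards, averaging over outcomes, and taking values of games. Each *choice point* $\sigma$ thus carries an $m_\sigma\times n_\sigma$ zero-sum game $Q_\sigma(\theta)$, which has a single row or column if only one agent chooses. The map $Q_\sigma$ is continuous and semialgebraic. An *optimal policy* assigns a Nash pair of $Q_\sigma(\theta)$ to every $\sigma$. The target of [7] is the *preferred policy* $\sigma\mapsto\textit{prefNash}(Q_\sigma(\theta))$.

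A single zero-sum game $A\in[-1,1]^{m\times n}$ is represented by the program
$$\textbf{choice}(\boldsymbol a:a_1|\cdots|a_m)\ \|\ \textbf{choice}(\boldsymbol o:o_1|\cdots|o_n),$$
where $a_i\|o_j$ gives $\boldsymbol a$ a reward $\pm1$ with mean $A_{ij}$. We then identify $\theta$ with $A$. For general-sum games, $a_i\|o_j$ has four outcomes, namely the pairs of rewards $\pm1$, and its mean is $(A_{ij},B_{ij})$.

## 3 Learning with Revisions

We now define learners and separate the statistical part of their task from the geometric part.

### 3.1 Learners

Depending on the task, a *correct answer* for $\theta$ is a Nash pair, a member of $X(A)$, or an optimal policy. In each case it is a vector of probabilities.

In round $t=1,2,\dots$, a *learner* runs an experiment of its choice and observes an independent outcome. It then announces a *forecast* $F_t$, which is a box consisting of one nonempty closed subinterval of $[0,1]$ for each coordinate of the answer. The learner may use private randomness, and $F_0$ is the full box. Round $t$ is a *revision* iff $F_t\not\subseteq F_{t-1}$. Informally, tightening the error bars is free, and leaving them costs one unit.

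A learner is *convergent* iff, for every $\theta$, with probability 1 there is a correct answer $\pi_\infty$ such that both ends of each interval converge to the corresponding coordinate of $\pi_\infty$. We denote its expected number of revisions by $\rho(\theta)$.

The *revision complexity* of a task is the infimum of $\sup_\theta\rho(\theta)$ over all convergent learners. We write $R_{zs}(m,n)$ and $R_{gs}(m,n)$ for Nash pairs of zero-sum and general-sum games, and $R_{\boldsymbol a}(m,n)$ for members of $X(A)$.

### 3.2 Trackers

A *tracker* announces forecasts like a learner, but its input is a finite or infinite sequence of nonempty compact sets $K_1\supseteq K_2\supseteq\cdots$ in $\Theta$. It may use a random seed $\xi$. It *tracks* a function $f_\xi$ iff its forecasts converge to $f_\xi(\theta)$ whenever the sequence is infinite and $\bigcap_tK_t=\{\theta\}$. Noise adds almost nothing to the cost of tracking.

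**Proposition 2** *Suppose that a tracker for $f_\xi$ makes at most $u$ expected revisions on every input sequence. Then, for every $\gamma>0$, some learner converges to $f_\xi(\theta)$ with probability 1 and satisfies $\rho(\theta)\le u+\gamma$ for all $\theta$.*

## 4 Random Nash Selection

We describe equilibria by finite sets and then put random prices on these sets.

### 4.1 Patterns and Clauses

The *pattern* $P_G(x)$ of $x\in\Delta_m$ consists of the actions $a_i$ with $x_i>0$ and the actions $o_j$ that are not best replies to $x$. The pattern of $y\in\Delta_n$ is defined symmetrically. Patterns are the complements of Shapley's label sets [13]. By definition,
$$(x,y)\text{ is a Nash pair of }G\iff P_G(x)\cap P_G(y)=\emptyset.\tag{1}$$
A strategy is *extreme* iff its pattern is inclusion-minimal among the patterns of that agent's strategies. A pair is extreme iff both its members are. By (1), passing to smaller patterns preserves Nash pairs, so every game has an extreme Nash pair.

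The following standard fact says that extreme strategies have short descriptions.

**Proposition 3** *If $x\in\Delta_m$ is extreme, then $|P_G(x)|\le n$, and $x$ is the only $x'\in\Delta_m$ with $P_G(x')\subseteq P_G(x)$.*

Let $D(G)$ denote either $\Delta_m$ for all games, or $X(A)$ for all zero-sum games. A *clause* of $G$ for $\boldsymbol a$ is a set $T\subseteq Act$ with $|T|\le m$ that meets $P_G(x)$ for every $x\in D(G)$. Clauses for $\boldsymbol o$ are defined symmetrically and have at most $n$ elements. A *hitting set* of a family of sets is a set that meets each member, and *minimal* always refers to inclusion.

Clauses can be verified from approximate payoffs, and they determine the extreme patterns.

**Proposition 4** *(a) The games of which a given set is a clause form an open set. (b) The minimal hitting sets of the clauses of $G$ for $\boldsymbol a$ are exactly the patterns of the extreme strategies in $D(G)$.*

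### 4.2 Selection Functions

The construction has two versions.

| | Pair version | Agent version |
|---|---|---|
| Games | general-sum, $m,n\ge2$ | zero-sum, $m\ge2$, $n\ge1$ |
| Candidates | $(x,y)\in\Delta_m\times\Delta_n$ | $x\in\Delta_m$ |
| Ground set $E$ | two disjoint copies of $Act$ | one copy of $Act$ |
| Pattern | $P_G(x)$ in the first copy, $P_G(y)$ in the second | $P_G(x)$ |
| Clauses | each agent's clauses in its copy, with $D$ the full simplex | clauses for $\boldsymbol a$, with $D=X(A)$ |
| Admissible sets | those containing no action in both copies | all |
| $(k,\Lambda)$ | $(m+n,\ L(m,n))$ | $(n,\ n\ln m)$ |

By (1) and Propositions 3 and 4, the admissible minimal hitting sets of the clauses of $G$ correspond bijectively to the extreme correct answers.

Put $\lambda=1+2\Lambda/k$. Give each element $e$ of the first copy the weight $w_e=1/(\lambda m)$, and each element of the second copy the weight $w_e=1/(\lambda n)$. For $S\subseteq E$, let $w(S)=\prod_{e\in S}w_e$. Draw independent exponential variables $\xi_S$ of mean 1, and call $\xi_S/w(S)$ the *price* of $S$. With probability 1, all prices are distinct.

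We select **the extreme correct answer whose pattern has the lowest price**. This defines *randNash*$(G)$ in the pair version and *randOpt*$(A)$ in the agent version. Once $\xi$ is drawn, *randNash* is an ordinary Nash selection function.

**Example 5 (Collinear Actions cont'd)** In the agent version, the minimal clauses of $A$ are $\{a_3\}$ and $\{a_1,a_2\}$. The minimal hitting sets $\{a_1,a_3\}$ and $\{a_2,a_3\}$ are the patterns of $(\frac14,0,\frac34)$ and $(0,\frac13,\frac23)$. Each is selected with probability $\frac12$. In $A_t$, the set $\{a_2\}$ is also a clause. Discovering it changes the selection with probability $\frac12$.

## 5 Learning the Selected Equilibrium

Algorithm 1 is a tracker for either version. It works on the sets of games $\mathcal K_t$ that correspond to the parameter sets $K_t$, and it follows the cheapest explanation of the clauses verified so far.

**Algorithm 1** *Track*

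**Require:** nonempty compact sets of games $\mathcal K_1\supseteq\mathcal K_2\supseteq\cdots$ and the seed $\xi$.

**Ensure:** forecasts $F_1,F_2,\dots$

For $t=1,2,\dots$:

1. Let $\mathcal F_t$ be the family of sets that are clauses of every game in $\mathcal K_t$.
2. Let $S_t$ be the cheapest admissible minimal hitting set of $\mathcal F_t$.
3. Let $Z_t$ be the set of candidates whose pattern in some game of $\mathcal K_t$ is contained in $S_t$.
4. If $Z_t\ne\emptyset$, let $F_t$ be the smallest box containing $Z_t$. Otherwise, let $F_t=F_{t-1}$.

A revision can occur only when $S_t$ changes. The difficulty in counting these changes is that a new clause both destroys and creates minimal hitting sets. The weights ensure that it destroys more weight than it creates.

The proof combines Berge's update of minimal transversals [1] with exponential clocks, as used for instance in [4]. Chiplunkar and Vishwanathan [5] analyze a related rule, which samples uniformly from the hitting sets of minimum size. They obtain $O(k^2\log m)$ changes for sets of size $m$ and hitting sets of size at most $k$.

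**Proposition 6** *Let $E$ be a finite set with weights $w_e\in(0,1]$ and prices as above, let $\lambda>1$, and let the admissible sets be closed under taking subsets. Let $T_1,\dots,T_r\subseteq E$ be fixed sets with $\sum_{e\in T_i}w_e\le1/\lambda$, and let $S^*$ be an admissible hitting set of them. As $i$ goes from $0$ to $r$, the expected number of changes of the cheapest admissible minimal hitting set of $T_1,\dots,T_i$ is at most*
$$\frac{\lambda+1}{\lambda-1}\,\ln\frac1{w(S^*)}.$$

This gives the upper bounds.

**Theorem 7** *(a) For general-sum games with $m,n\ge2$, some learner converges to randNash$(G)$ with probability 1 and satisfies, with $L=L(m,n)$,*
$$\sup_\theta\rho(\theta)\le L+(m+n)\Bigl(3+\ln\Bigl(1+\frac{2L}{m+n}\Bigr)\Bigr).$$
*(b) For zero-sum games with $m\ge2$ and $n\ge1$, some learner converges to randOpt$(A)$ with probability 1 and satisfies $\sup_\theta\rho(\theta)\le n\,c(m)$.*

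## 6 Forcing Revisions

In this section, an arbitrary convergent learner is fixed. The first result says that excluding answers by an arbitrarily small perturbation raises $\rho$ by the probability of those answers. It adapts the usual forcing argument for retractions (see Kelly and Mayo-Wilson [10]).

**Proposition 8** *Let $\theta_s\to\theta$, and let $g$ be a linear function that vanishes on all correct answers for every $\theta_s$. Then*
$$\liminf_{s\to\infty}\rho(\theta_s)\ge\rho(\theta)+\Pr\nolimits_\theta[g(\pi_\infty)\ne0].$$
*In particular, taking $g=0$ shows that $\rho$ is lower semicontinuous.*

The second result shows that every column can pose a fresh choice among as many alternatives as there are rows. A column first shrinks the set of optimal strategies, facet by facet, to a point. It then reopens this point into a small simplex of full dimension, on which the next column starts again.

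Let $\mathcal V_{k,l}$ be the set of rational $k\times l$ matrices of value $0$ with entries in $(-\frac12,\frac12)$. For $V\in\mathcal V_{k,l}$, let $C(V)=\{z\in\mathbf R^k\mid z\ge0,\ z^\top V\ge0\}$, the cone over $X(V)$.

**Proposition 9** *Let $k,l\ge1$, let $\Gamma\colon\mathcal V_{k,l}\to\Theta$ be continuous, and let $r$ be a linear map that sends every correct answer for $\Gamma(V)$ into $C(V)\setminus\{0\}$, for all $V$.*

*(a) We have $\sup_V\rho(\Gamma(V))\ge\rho(\Gamma(0))+l\,(H_k-1)$.*

*(b) Suppose also that, for every $V$, some ray from the origin contains $r(\pi_\infty)$ with probability at least $\beta>0$ under $\Gamma(V)$. Then $\sup_V\rho(\Gamma(V))\ge\rho(\Gamma(0))+\beta\, l\,(k-1)$.*

**Example 10 (Reopening a Choice)** Start from the $2\times2$ zero matrix, and suppose that the learner's limit uses $a_2$ with probability at least $\frac12$. Changing the first column to $(0,-\varepsilon_1)^\top$ leaves only $a_1$ optimal. Changing it further to $(\varepsilon_2,-\varepsilon_1)^\top$, with $\varepsilon_2\ll\varepsilon_1$, reopens the segment given by $x_2\ge0$ and $\varepsilon_2x_1-\varepsilon_1x_2\ge0$. The second column can now become a small negative multiple of either of these two forms, which leaves only one end of the segment. Each column thus costs almost $\frac12$ in expectation, and almost $1$ if the learner's limit is predictable.

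## 7 Optimality Results

Our main result is that the learners of Theorem 7 are asymptotically optimal. For the leading constant in (b), we show that the costs of the two agents can be made to add up within one game.

**Theorem 11** *(a) For $m\ge2$ and $n\ge1$,*
$$n\,(H_m-1)\le R_{\boldsymbol a}(m,n)\le n\,c(m).$$
*Hence $R_{\boldsymbol a}(m,n)=(1+o(1))\,n\ln m$ as $m\to\infty$, uniformly in $n$.*

*(b) For $m,n\ge2$, we have $\frac14L(m,n)\le R_{zs}(m,n)\le R_{gs}(m,n)=O(L(m,n))$. As $\min(m,n)\to\infty$, both complexities equal*
$$(1+o(1))\,(n\ln m+m\ln n).$$

The next theorem gives the price of fixing the selection function. It also shows that *prefNash* is nearly the best fixed choice, so the loss does not come from the lexicographic rule.

**Theorem 12** *In (a) and (b), consider a convergent learner for Nash pairs of zero-sum $m\times n$ games with $m,n\ge2$.*

*(a) If there is a Nash selection function $f$ such that $\pi_\infty=f(A)$ with probability 1 for every $A$, then $\sup_A\rho(A)\ge mn-\min(m,n)$.*

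*(b) Suppose that the limit strategy of $\boldsymbol a$ is the lexicographically greatest member of $X(A)$ for a random order of its actions, whose distribution does not depend on $A$. Then $\sup_A\rho(A)\ge\frac12(n-1)(\lfloor m/2\rfloor-1)$.*

*(c) For every program as in Section 2.2, some learner converges to the preferred policy with probability 1 and satisfies $\sup_\theta\rho(\theta)\le\dim\Theta+1$. For a single zero-sum game, $\dim\Theta=mn$.*

Finally, the logarithmic bounds carry over from games to programs.

**Theorem 13** *(a) For every program as in Section 2.2, some convergent learner for optimal policies satisfies*
$$\sup_\theta\rho(\theta)\le\sum_\sigma\bigl(n_\sigma c(m_\sigma)+m_\sigma c(n_\sigma)\bigr).$$
*(b) For every finite list of sizes $m_\sigma,n_\sigma\ge2$, there is a program with choice points of these sizes on which every convergent learner has $\sup_\theta\rho(\theta)\ge\frac14\sum_\sigma L(m_\sigma,n_\sigma)$. As the smallest of all the sizes tends to infinity, the revision complexity of this program is $(1+o(1))\sum_\sigma L(m_\sigma,n_\sigma)$.*

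## 8 Conclusion

A learner that must reproduce the equilibrium of a fixed interpreter can be made to revise about once per entry of a large payoff matrix. Drawing the interpreter's selection function at random reduces this to a logarithmic number per action, and no learner does asymptotically better.

Three questions remain open. First, the bounds in Theorem 11(a) differ by $\ln\ln m+O(1)$ per column, and we do not know whether $n(H_m-1)$ is the exact value. Second, Algorithm 1 may handle exponentially many sets, and we do not know whether a polynomial-time learner can match its bound. Third, our lower bounds use payoffs on widely separated scales, so later revisions may be numerically small. Weighting revisions by their size is a different problem.

## Appendix A: Proofs

**Proof of Proposition 2.** Let $M$ be the number of coordinates of $\theta$, fix $\delta\in(0,1)$, and put $r_s=\sqrt{\ln(4Ms^2/\delta)/(2s)}$. The learner runs the experiments in cyclic order and changes its forecast only at the end of a cycle. It works in epochs, each using only its own samples.

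After $s$ cycles of an epoch, let $K_s$ consist of the $\theta'\in\Theta$ that, for every $s'\le s$, are within $r_{s'}$ in the maximum norm of the outcome frequencies after $s'$ cycles. While $K_s\ne\emptyset$, the learner passes $K_s$ to the tracker and announces its forecast. When $K_s=\emptyset$, it announces $F_0$ and starts a new epoch, restarting the tracker with the same seed.

An epoch can end only if $\theta$ leaves some $K_s$. By Hoeffding's inequality, this has probability at most $\sum_s\delta/(2s^2)<\delta$, conditionally on the earlier epochs. So the expected number of epochs is at most $1/(1-\delta)$. In the last epoch, the sets $K_s$ shrink to a point. This point is the limit of the frequencies, and so it equals $\theta$ with probability 1. This proves convergence.

The sets $K_s$ do not depend on the seed. Conditionally on all observations, each epoch therefore contributes at most $u$ expected revisions, and each restart contributes at most one. Hence $\rho(\theta)\le(u+\delta)/(1-\delta)$, which is at most $u+\gamma$ for small $\delta$. □

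**Proof of Proposition 3.** Let $S=P_G(x)$ and $v_0=\max_j(x^\top B)_j$. The point $(x,v_0)$ solves the following system in $(z,v)\in\mathbf R^{m+1}$:
$$\textstyle\sum_iz_i=1,\qquad z_i=0\ \ (a_i\notin S),\qquad (z^\top B)_j=v\ \ (o_j\notin S).$$
It also satisfies $z_i>0$ for $a_i\in S$ and $(z^\top B)_j<v$ for $o_j\in S$.

Suppose that the homogeneous system has a nonzero solution $(d,\eta)$. Some $o_j$ is a best reply to $x$ and thus lies outside $S$, so $d\ne0$. Since $\sum_id_i=0$, some $d_i$ is negative, and then $a_i\in S$. Move from $(x,v_0)$ in the direction $(d,\eta)$ until one of the strict inequalities first becomes an equality. The resulting $z$ is a strategy with $v=\max_j(z^\top B)_j$ and $P_G(z)\subsetneq S$. This contradicts the extremality of $x$.

The system therefore has a unique solution. Every strategy with a pattern contained in $S$ gives a solution, so it equals $x$. Uniqueness also requires at least $m+1$ equations. Hence $1+m+n-|S|\ge m+1$, that is, $|S|\le n$. □

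**Proof of Proposition 4.** (a) The condition $e\notin P_G(x)$ is closed in $(G,x)$. So is the condition $x\in D(G)$, because the value is continuous. Since $\Delta_m$ is compact, the games that have some $x\in D(G)$ with $P_G(x)\cap T=\emptyset$ form a closed set.

(b) Every set containing the pattern of some $x\in D(G)$ hits all clauses. Conversely, suppose that $S$ contains no such pattern. Then the convex sets
$$\{x\in D(G)\mid e\notin P_G(x)\},\qquad e\in Act\setminus S,$$
have an empty intersection. They lie in an affine space of dimension $m-1$. By Helly's theorem, some at most $m$ of them already have an empty intersection. Their indices form a clause that $S$ misses.

The minimal hitting sets are thus the minimal members of $\{P_G(x)\mid x\in D(G)\}$. For $D(G)=\Delta_m$, this is the claim. For $D(G)=X(A)$, let $x\in X(A)$ and $P_G(x')\subseteq P_G(x)$. Applying (1) with any $y\in Y(A)$ gives $x'\in X(A)$. So a pattern that is minimal within $X(A)$ is minimal within $\Delta_m$. □

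**Proof of Proposition 6.** Let $\mathcal M_i$ be the family of admissible minimal hitting sets of $T_1,\dots,T_i$, and let $W_i=\sum_{S\in\mathcal M_i}w(S)$. Then $\mathcal M_0=\{\emptyset\}$ and $W_0=1$. Each $\mathcal M_i$ contains a subset of $S^*$, so $W_i\ge w(S^*)$.

The members of $\mathcal M_{i-1}$ that meet $T_i$ remain in $\mathcal M_i$. The others disappear. Let $d$ be their total weight, and let $b$ be the total weight of $\mathcal M_i\setminus\mathcal M_{i-1}$.

A set $S\in\mathcal M_i\setminus\mathcal M_{i-1}$ properly contains some $S'\in\mathcal M_{i-1}$. By the minimality of $S$, the set $S'$ misses $T_i$, and $S=S'\cup\{e\}$ for some $e\in T_i$. Hence
$$b\le d\sum_{e\in T_i}w_e\le d/\lambda.$$

The price of $S$ is exponential with rate $w(S)$. In any fixed family, $S$ is therefore the cheapest member with probability proportional to $w(S)$. No change occurs at step $i$ if the cheapest member of $\mathcal M_{i-1}\cup\mathcal M_i$ lies in both families. So the probability of a change is at most
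$$\frac{d+b}{W_{i-1}+b}\le\frac{\lambda+1}{\lambda-1}\cdot\frac{d-b}{W_{i-1}}=\frac{\lambda+1}{\lambda-1}\Bigl(1-\frac{W_i}{W_{i-1}}\Bigr)\le\frac{\lambda+1}{\lambda-1}\ln\frac{W_{i-1}}{W_i}.$$
Summing over $i$ proves the claim. □

**Proof of Theorem 7.** We analyze both versions of Algorithm 1 together.

*Revisions.* Fix an input sequence and a game $G\in\bigcap_t\mathcal K_t$. The families $\mathcal F_t$ increase with $t$ and do not depend on $\xi$. They are therefore initial segments of one fixed list $T_1,\dots,T_r$ of clauses of $G$. The weights in each clause sum to at most $1/\lambda$.

The pattern $S^*$ of an extreme correct answer for $G$ is an admissible hitting set of this list. In particular, $S_t$ is always defined. Proposition 3, applied to each agent concerned, gives $\ln(1/w(S^*))\le\Lambda+k\ln\lambda$.

Round 1 is not a revision. If $S_t=S_{t-1}$, then $Z_t\subseteq Z_{t-1}$, and round $t$ is not a revision either. By Proposition 6, the expected number of revisions is at most
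$$u=\Bigl(1+\frac k\Lambda\Bigr)(\Lambda+k\ln\lambda)<\Lambda+k\,(3+\ln\lambda),\tag{2}$$
where we used $\ln\lambda<2\Lambda/k$.

*Convergence.* Suppose that the sequence is infinite and $\bigcap_t\mathcal K_t=\{G\}$. By compactness, $\mathcal K_t$ eventually lies in any given neighborhood of $G$. By Proposition 4(a), $\mathcal F_t$ is eventually the family of all clauses of $G$. From then on, $S_t$ is the pattern of the selected answer $\pi$, and the $Z_t$ are decreasing compact sets containing $\pi$.

Let $\pi'$ lie in all these sets. Its pattern is contained in that of $\pi$ in a sequence of games converging to $G$. Since missing a given element is a closed condition, the same containment holds in $G$. Proposition 3 gives $\pi'=\pi$. So the forecasts shrink to $\pi$.

The game depends continuously on $\theta$, so applying the algorithm to the images of the sets $K_t$ gives a tracker. The right side of (2) is the claimed bound in each version. As the inequality is strict, Proposition 2 completes the proof. □

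**Proof of Proposition 8.** Let $N_t$ count the revisions up to round $t$. Let $I_t=1$ if $g$ has no zero on $F_t$, and $I_t=0$ otherwise. If there is no revision after round $t$, then $\pi_\infty\in F_t$. Under $\theta_s$, we have $g(\pi_\infty)=0$ with probability 1, so $I_t=1$ forces a later revision. Thus
$$\rho(\theta_s)\ge\mathbf E_{\theta_s}[N_t+I_t].$$

For fixed $t$, this expectation is a polynomial in the parameter. Indeed, it is a sum over the finitely many sequences of $t$ experiments and outcomes. Each term is a product of outcome probabilities times an integral over the learner's private randomness, and that integral does not depend on the parameter. Therefore $\liminf_s\rho(\theta_s)\ge\mathbf E_\theta[N_t+I_t]$.

As $t\to\infty$, we have $\mathbf E_\theta[N_t]\to\rho(\theta)$. Moreover, $I_t=1$ eventually on the event $g(\pi_\infty)\ne0$. Fatou's lemma gives the claim. □

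**Proof of Proposition 9.** We may assume that the supremum is finite. Fix $\gamma>0$, and regard the columns of $V$ as linear forms on $\mathbf R^k$. Starting from $V=0$, we modify $V$ in stages $j=1,\dots,l$. Every modification uses a positive rational $\varepsilon$ small enough to keep all entries in $(-\frac12,\frac12)$.

At the start of stage $j$, the following invariant holds: the columns $j,\dots,l$ are zero, and
$$C(V)=\{z\mid\phi_1(z)\ge0,\dots,\phi_k(z)\ge0\}$$
for linearly independent rational linear forms $\phi_1,\dots,\phi_k$. For $j=1$, these are the coordinates.

*Shrinking.* During the stage, column $j$ has the form $-\sum_{i\in I}\varepsilon_i\phi_i$, where $I\subsetneq\{1,\dots,k\}$ and all $\varepsilon_i>0$. Initially $I=\emptyset$. For such a matrix,
$$C(V)=\{z\mid \phi_i(z)=0\text{ for }i\in I,\ \ \phi_i(z)\ge0\text{ for }i\notin I\}.$$
This cone is not $\{0\}$, so $\operatorname{val}(V)\ge0$. A strategy that is nonnegative on the first $j-1$ columns has all $\phi_i\ge0$, and so it is nonpositive on column $j$. Hence $\operatorname{val}(V)=0$ and $V\in\mathcal V_{k,l}$.

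Suppose that $q=k-|I|\ge2$. Every nonzero point of $C(V)$ has $\phi_i>0$ for some $i\notin I$. So some $i\notin I$ satisfies
$$p:=\Pr\nolimits_{\Gamma(V)}[\phi_i(r(\pi_\infty))>0]\ge1/q.$$
In case (b), we instead choose $i\notin I$ such that $\phi_i$ is positive on the given ray, and obtain $p\ge\beta$.

Subtract $\varepsilon\phi_i$ from column $j$. For every small $\varepsilon>0$, the function $g=\phi_i\circ r$ vanishes on all correct answers for the new parameter. By Proposition 8, a sufficiently small $\varepsilon$ raises $\rho(\Gamma(V))$ by at least $p-\gamma$. Add $i$ to $I$, and repeat until only one index $i_0$ remains outside $I$.

*Reopening.* If $j<l$, add $\varepsilon\phi_{i_0}$ to column $j$, which becomes
$$\psi=\varepsilon\phi_{i_0}-\sum_{i\ne i_0}\varepsilon_i\phi_i.$$
The inequalities $\psi\ge0$ and $\phi_i\ge0$ for $i\ne i_0$ imply $\phi_{i_0}\ge0$. They therefore define the new cone $C(V)$, and their $k$ forms are rational and linearly independent. This cone is nonzero and column $j+1$ is zero, so the value is still $0$. The invariant holds for stage $j+1$. By lower semicontinuity, a sufficiently small $\varepsilon$ lowers $\rho(\Gamma(V))$ by at most $\gamma$.

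There are at most $kl$ modifications. The total gain is at least $l\sum_{q=2}^k1/q-kl\gamma$ in case (a), and at least $\beta l(k-1)-kl\gamma$ in case (b). Let $\gamma\to0$. □

**Proof of Theorem 11.** (a) The upper bound is Theorem 7(b). For the lower bound, apply Proposition 9(a) on $\mathcal V_{m,n}$ with $\Gamma(V)=V$ and $r(x)=x$.

(b) Write $L=L(m,n)$. A general-sum learner also handles zero-sum games, so $R_{zs}\le R_{gs}$. With $s=L/(m+n)\ge\ln\min(m,n)$, Theorem 7(a) gives
$$R_{gs}\le L\Bigl(1+\frac{3+\ln(1+2s)}s\Bigr).$$
This is $O(L)$, and it is $(1+o(1))L$ as $\min(m,n)\to\infty$.

Part (a) gives $R_{zs}\ge n(H_m-1)$. Proposition 9(a) on $\mathcal V_{n,m}$, with $\Gamma(V)=-V^\top$ and $r(x,y)=y$, gives $R_{zs}\ge m(H_n-1)$. Since $H_k-1\ge\frac12\ln k$, the larger of these bounds is at least $L/4$.

For the leading constant, take $1\le k<m$ and $1\le k'<n$. For $V\in\mathcal V_{k,n-k'}$ and $V'\in\mathcal V_{k',m-k}$, consider the $m\times n$ game
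$$A(V,V')=\begin{pmatrix}\frac12J+V&0\\0&\frac12J-V'^\top\end{pmatrix},$$
where $J$ denotes all-ones matrices. Both diagonal blocks have value $\frac12$. Each agent can mix its optimal strategies for the two blocks equally, so the whole game has value $\frac14$.

Let $x=(x^1,x^2)$ and $y=(y^1,y^2)$ be optimal, split according to the blocks. Some column of block $i$ holds $x$ to at most $|x^i|/2$. Hence $|x^i|\ge\frac12$ for both $i$, and so $|x^1|=\frac12$. The columns of the first block now give $(x^1)^\top V\ge0$, that is, $x^1\in C(V)\setminus\{0\}$. Likewise, some row of block $i$ earns at least $|y^i|/2$ against $y$. Hence $|y^2|=\frac12$, and the rows of the second block give $y^2\in C(V')\setminus\{0\}$.

Apply Proposition 9(a) first to $V\mapsto A(V,0)$ with $r=x^1$. Then, for each fixed $V$, apply it to $V'\mapsto A(V,V')$ with $r=y^2$. Together these give
$$R_{zs}(m,n)\ge(n-k')(H_k-1)+(m-k)(H_{k'}-1).$$
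For $k=\lceil m/\ln m\rceil$ and $k'=\lceil n/\ln n\rceil$, the right side is $(1-o(1))L$ as $\min(m,n)\to\infty$. □

**Proof of Theorem 12.** (a) Apply Proposition 9(b) with $\beta=1$, once with $\Gamma(V)=V$ and $r=x$, and once with $\Gamma(V)=-V^\top$ and $r=y$. This gives the lower bound $\max(n(m-1),m(n-1))=mn-\min(m,n)$.

(b) Let $k=\lfloor m/2\rfloor$. Some set of $m-k$ actions contains the first action of the random order with probability at least $\frac12$. Renumber so that these are the last $m-k$ actions. Choose $b\in(0,1)^k$ with entries that are linearly independent over the rationals. For $V\in\mathcal V_{k,n-1}$, let
$$\Gamma(V)=\begin{pmatrix}V&b\\0&-\mathbf 1\end{pmatrix},$$
where the lower part has $m-k$ rows. Optimal strategies of $V$, padded with zeros, show that this game has value $0$. A strategy $x=(z,z')$, with $z\in\mathbf R^k$, is thus optimal iff $z\in C(V)$ and $|z'|\le b^\top z$. This forces $z\ne0$, so we may take $r=z$.

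Write $z=(1-|z'|)\bar z$ with $\bar z\in X(V)$. The last inequality becomes $|z'|/(1-|z'|)\le b^\top\bar z$. If the order starts with one of the last $m-k$ actions, the lexicographic rule puts as much weight on that action as possible. It therefore maximizes $|z'|$, and so $\bar z$ maximizes $b^\top\bar z$ over $X(V)$.

The polytope $X(V)$ has rational vertices, on which $b$ takes distinct values. So this maximizer is unique, and $r(\pi_\infty)$ lies on one fixed ray with probability at least $\frac12$. Proposition 9(b) with $\beta=\frac12$ gives the claim.

(c) We use a filtration by levels of discontinuity, in the spirit of Hertling [9]. The preferred policy $f(\theta)$ is first-order definable over the reals and hence semialgebraic. We need the following consequence of cell decomposition [6, Chapters 3 and 4]. For a semialgebraic map on a nonempty closed semialgebraic set $\Theta'$, there is a closed semialgebraic $\Theta''\subseteq\Theta'$ of smaller dimension such that the restriction of the map to $\Theta'\setminus\Theta''$ is continuous.

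With $d=\dim\Theta$, iteration gives closed sets $\Theta=\Theta_0\supseteq\dots\supseteq\Theta_{d+1}=\emptyset$ such that $f$ restricted to each $\Theta_i\setminus\Theta_{i+1}$ is continuous. Let $i_t$ be the largest $i$ with $K_t\cap\Theta_i\ne\emptyset$. The tracker announces the smallest box containing $f(K_t\cap\Theta_{i_t})$.

The index $i_t$ never increases, and a revision requires it to drop. So there are at most $d$ revisions. If $\bigcap_tK_t=\{\theta\}$ with $\theta\in\Theta_i\setminus\Theta_{i+1}$, then eventually $i_t=i$, and the boxes shrink to $f(\theta)$ by continuity. Apply Proposition 2 with $\gamma=1$. □

**Proof of Theorem 13.** (a) For every $\sigma$ with $m_\sigma\ge2$, run the agent version of Algorithm 1 on the sets $Q_\sigma(K_t)$. For every $\sigma$ with $n_\sigma\ge2$, run it on the sets $-Q_\sigma(K_t)^\top$. An agent with a single action receives the constant forecast $\{1\}$. Announce the product of all these forecasts.

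Each $Q_\sigma$ is continuous, and any two optimal strategies of a zero-sum game form a Nash pair. So this tracker converges to an optimal policy. The product is revised only if one of its factors is revised. Sum the strict bounds (2) and apply Proposition 2. If there is no summand of this kind, the constant forecast needs no revision.

(b) Take a sequence of joint choices of the given sizes. Let all joint actions be distinct, always executable, and without effect on the fluents. Let those at $\sigma$ give rewards $\pm1$ with a mean matrix $A_\sigma$. Then $Q_\sigma$ differs from $A_\sigma$ by a constant, namely the sum of the values of the later games. So $Q_\sigma$ and $A_\sigma$ have the same Nash pairs, and the matrices $A_\sigma$ vary independently.

Each lower bound in the proof of Theorem 11(b) starts from a fixed matrix and applies Proposition 9(a) once or twice. Put every $A_\sigma$ at its starting matrix. Then carry out these applications for one $\sigma$ after another, keeping the other matrices fixed. Proposition 9 measures each gain relative to the current value of $\rho$, so the gains add up, apart from an arbitrarily small loss. This yields both $\frac14\sum_\sigma L(m_\sigma,n_\sigma)$ and $(1-o(1))\sum_\sigma L(m_\sigma,n_\sigma)$ as lower bounds. The matching upper bound follows from (a), since $c(k)=(1+o(1))\ln k$. □
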